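# PREDICTING THE COLLATZ BOUNDS OF A NONNEGATIVE TENSOR IS PSPACE-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Ng, Qi, and Zhou (2009) encloses the largest eigenvalue of a nonnegative tensor in nested intervals. We study the unshifted method, started at the all-ones vector, for any fixed order $m\ge3$. For weakly irreducible tensors with entries 0 and 1, we prove that it is PSPACE-hard to decide whether the interval ever shrinks to length $10^{-7}$. For weakly primitive tensors with entries 0 and 1 the method always converges, but it is PSPACE-hard to decide whether it needs at most $K$ steps or more than $2^{\sqrt K}$, where $K$ is given in binary. For matrices, the interval at step $K$ can be approximated in polynomial time. We also prove coNP-hardness for irreducible tensors with rational entries.

**Key words.** nonnegative tensor, spectral radius, iterative method, stopping test, computational complexity

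**AMS subject classifications.** 15A18, 15A69, 65F15, 68Q17

## 1. Introduction.

Let $\mathcal A=(A_{i_1\dots i_m})$ be a nonnegative tensor of order $m$ and dimension $n$, and put $q=m-1$. The entries with first index $i$ form *row* $i$, and we assume that no row is zero. Write

$$(\mathcal Ax^{q})_i=\sum_{i_2,\dots,i_m=1}^nA_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad x^{[\alpha]}=(x_i^\alpha)_{1\le i\le n}.$$

If $\mathcal Ax^q=\lambda x^{[q]}$ and $x\neq0$, then $\lambda$ is an eigenvalue with eigenvector $x$. From a vector $x^{(0)}>0$, the method of Ng, Qi, and Zhou [10] computes

$$x^{(k+1)}=\big(\mathcal A(x^{(k)})^q\big)^{[1/q]},\qquad \underline\lambda_k=\min_i\frac{(\mathcal A(x^{(k)})^q)_i}{(x_i^{(k)})^q},\qquad \bar\lambda_k=\max_i\frac{(\mathcal A(x^{(k)})^q)_i}{(x_i^{(k)})^q}.\tag{1.1}$$

We omit the normalization of $x^{(k)}$, which does not affect the *Collatz bounds* $\underline\lambda_k,\bar\lambda_k$. The experiments in [10] start at the all-ones vector $\mathbf 1$ and use the test

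$$\bar\lambda_k-\underline\lambda_k\le10^{-7}.\tag{1.2}$$

**DEFINITION 1.1** (see [2, 6]). *The graph of $\mathcal A$ has an arc $i\to j$ if $j\in\{i_2,\dots,i_m\}$ for some $A_{ii_2\dots i_m}>0$. The tensor is weakly irreducible if this graph is strongly connected, and weakly primitive if in addition its cycle lengths have greatest common divisor 1. It is irreducible if every nonempty proper index set $I$ admits an entry $A_{ii_2\dots i_m}>0$ with $i\in I$ and $i_2,\dots,i_m\notin I$.*

Every irreducible tensor is weakly irreducible.

**THEOREM 1.2** (see [6, 10]). *If $\mathcal A$ is weakly irreducible, then its largest eigenvalue $\rho(\mathcal A)$ has a positive eigenvector, and the intervals $[\underline\lambda_k,\bar\lambda_k]$ are nested and contain $\rho(\mathcal A)$. If $\mathcal A$ is weakly primitive, they shrink to $\rho(\mathcal A)$ for every $x^{(0)}>0$.*

Convergence for primitive tensors was proved in [3]. Linear rates were obtained in [13] for essentially positive tensors and in [6, 8] for weakly primitive tensors. These results give sufficient conditions for (1.2) to be met and upper bounds on the number of steps. We ask whether they can be sharpened to an efficient prediction of what the method does on a given tensor. For matrices, repeated squaring provides such a prediction. Our main result shows that there is none for $m\ge3$ unless P = PSPACE.

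Recall that deciding the truth of a quantified Boolean formula is PSPACE-complete [11]. All numbers in inputs and outputs are written in binary.

**THEOREM 1.3.** *Fix $m\ge3$. Given a quantified Boolean formula $\Phi$ and a rational $\varepsilon>0$, one can construct in polynomial time an integer $K$, a weakly irreducible tensor $\mathcal A$, and a weakly primitive tensor $\mathcal A'$. Both tensors have order $m$, entries in $\{0,1\}$, and a number of ones per row bounded in terms of $m$. For $x^{(0)}=\mathbf 1$ the following hold.*

(1) *If $\Phi$ is true, then $\bar\lambda_K-\underline\lambda_K\le\varepsilon$ for both tensors.*

(2) *If $\Phi$ is false, then $\bar\lambda_k\ge4\underline\lambda_k$ for all $k$ in the case of $\mathcal A$, and for all $k\le2^{\sqrt K}$ in the case of $\mathcal A'$.*

These tensors have $\underline\lambda_k\ge\underline\lambda_0\ge1$, so the interval in (2) has length at least 3. Together with Proposition 2.2 below, this gives the following classification.

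**COROLLARY 1.4.** *Fix $m\ge3$, let $x^{(0)}=\mathbf 1$, and consider tensors with entries in $\{0,1\}$.*

(1) *For weakly irreducible tensors, it is PSPACE-hard to decide whether (1.2) is ever met.*

(2) *For weakly primitive tensors, let $k_*$ be the first step at which (1.2) holds. Given $K$, it is PSPACE-hard to distinguish $k_*\le K$ from $k_*>2^{\sqrt K}$.*

(3) *Given a weakly primitive tensor and $K$, the promise problem of distinguishing $\bar\lambda_K-\underline\lambda_K\le10^{-7}$ from $\bar\lambda_K-\underline\lambda_K\ge3$ is PSPACE-complete. For $m=2$ it is solvable in polynomial time.*

Part (2) limits every a priori estimate $k_*\le2^E$ in which $E$ is computable in polynomial time. Unless P = PSPACE, such an estimate exceeds $2^{\sqrt K}$ on infinitely many of our tensors for which $K$ steps suffice.

For the irreducible tensors considered in [10], we prove a weaker lower bound, coNP-hardness.

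**THEOREM 1.5.** *Fix $m\ge3$. Given a formula $\Psi$ in conjunctive normal form and a rational $\varepsilon>0$, one can construct in polynomial time an integer $K$ and an irreducible nonnegative rational tensor of order $m$ with $\rho(\mathcal A)=1$ such that, for $x^{(0)}=\mathbf 1$:*

(1) *if $\Psi$ is unsatisfiable, then $\bar\lambda_K-\underline\lambda_K\le\varepsilon$;*

(2) *if $\Psi$ is satisfiable, then $\underline\lambda_k\le1/2$ and $\bar\lambda_k\ge2$ for all $k$.*

*Given also $K'\ge K$, one can make the tensor positive, with (2) restricted to $k\le K'$.*

The closest earlier results that we know concern Markov decision processes, which are related to tensors through the tropical limit [5]. Fearnley and Savani [4] proved that predicting policy iteration is PSPACE-complete. Balaji et al. [1] proved that finding an exactly optimal action after $K$ steps of value iteration is EXPTIME-complete. Their proof compares numbers with exponentially many digits and uses exact maxima. In (1.1) only smoothed maxima are available, and our conclusions hold at a fixed tolerance. Three familiar devices enter our proofs: replacing subtraction by offsets in a monotone computation, as in [1]; generating many oscillations by repeated folding, as in [12]; and enumerating assignments with cycles of prime length, as in [11].

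Section 2 puts the method in logarithmic coordinates and proves the complexity upper bounds. Theorem 1.3 is proved in section 3 and Theorem 1.5 in section 4. Section 5 contains remarks and open problems.

## 2. The method in logarithmic coordinates.

Throughout, $\log$ has base 2, $\|\cdot\|$ is the maximum norm, and a scalar added to a vector is added to each coordinate. With $v^{(k)}=q\log x^{(k)}$, the iteration becomes $v^{(k+1)}=F(v^{(k)})$, where

$$F_i(v)=\log\sum_{i_2,\dots,i_m}A_{ii_2\dots i_m}2^{(v_{i_2}+\dots+v_{i_m})/q}.\tag{2.1}$$

The numbers $\log\underline\lambda_k$ and $\log\bar\lambda_k$ are the smallest and largest coordinates of $v^{(k+1)}-v^{(k)}$.

A map $G$ is *topical* if it is order preserving and $G(v+a)=G(v)+a$ for all scalars $a$; see [7]. Such a map satisfies

$$\min_j(v_j-w_j)\le G_i(v)-G_i(w)\le\max_j(v_j-w_j).\tag{2.2}$$

The map $F$ is topical. Hence the intervals are nested, and $\|v^{(k+1)}-v^{(k)}\|$ is nonincreasing.

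**LEMMA 2.1.** (1) *For $d>0$, the bounds of $\mathcal A$ started at $d$ equal those of the tensor $(A_{ii_2\dots i_m}d_{i_2}\cdots d_{i_m}/d_i^q)$ started at $\mathbf 1$.*

(2) *Suppose that $m\ge3$ and the nonzero entries of $\mathcal A$ are integers in $[M,M^2]$, where $M$ is a positive integer. Then some tensor of dimension $Mn$ with entries in $\{0,1\}$ has the same bounds from $\mathbf 1$ and the same set of row sums. It is weakly irreducible or weakly primitive whenever $\mathcal A$ is.*

*Proof.* For (1), the new iterates are $x_i^{(k)}/d_i$.

For (2), make $M$ numbered copies of each index. For each entry $A_{ii_2\dots i_m}=a>0$ and each copy of $i$, place ones in $a$ of the $M^q$ positions formed by copies of $(i_2,\dots,i_m)$. Include the $M$ positions in which all $q$ copy numbers agree. Every copy of $i$ then has the value $x_i^{(k)}$ at step $k$. Each arc $i\to j$ is replaced by all arcs from copies of $i$ to copies of $j$, which preserves strong connectivity and the period. $\square$

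**PROPOSITION 2.2.** *Fix $m$ and let $x^{(0)}=\mathbf 1$. Given a rational tensor, an integer $K$, and a rational $\varepsilon>0$, the numbers $\underline\lambda_K,\bar\lambda_K$ can be computed to within $\varepsilon$ in polynomial space. For $m=2$, polynomial time suffices.*

*Proof.* The bounds do not exceed the largest row sum, so polynomially many bits of relative accuracy are enough. Evaluate (2.1) repeatedly with error $2^{-b}$ per step. By (2.2), the error after $K+1$ steps is at most $(K+1)2^{-b}$. Also $\|v^{(k)}\|\le k\|F(0)\|$, so all stored numbers have polynomial length.

For a matrix $A$, compute $A^K\mathbf 1$ and $A^{K+1}\mathbf 1$ by repeated squaring, with $b$-bit mantissas and binary exponents. No subtraction occurs. Thus the logarithmic errors of two factors add, with a further error $O(n2^{-b})$ per matrix product. The final logarithmic error is $O(Kn2^{-b})$, so a polynomial $b$ suffices. $\square$

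## 3. A hard family of tensors.

In this section we prove Theorem 1.3. Constants in $O(\cdot)$ depend only on $m$.

With bounded entries, a coordinate of $v^{(k)}$ moves by only $O(1)$ per step, and a smoothed maximum makes an error of the same size. We therefore compute with slowly varying signals of exponentially large amplitude. The tensor will run several interleaved copies of one computation, one of them with a perturbed initial value. The truth of $\Phi$ decides whether the perturbation is erased or spreads to all coordinates of that copy.

### 3.1. Evaluating a formula with slow signals.

After inserting dummy variables, write
$$\Phi=\forall d_\ell\,\exists d_{\ell-1}\cdots\forall d_2\,\exists d_1\ \varphi(d_1,\dots,d_\ell),$$
with $\ell\ge2$ even. A *node of level $j$* is a string $(d_{j+1},\dots,d_\ell)$ of bits. For $j\ge1$, its two children are obtained by choosing $d_j$. Call a node of level 0 true if it satisfies $\varphi$, and any other node true if neither child is true. Since $\neg\exists\neg\exists=\forall\exists$, the root is true exactly when $\Phi$ is.

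Let $\Delta$ be a power of $q$. A *network of length $s$* is a list of real sequences $f_1,\dots,f_s$, indexed by $t=0,1,\dots$, with $f_1(t)=1$ and $f_2(t)=t/\Delta$. Every later member is obtained from earlier ones as $f_i+f_j$, as $-f_i$, as $(f_i)_+=\max(f_i,0)$, or as a *filter*

$$f(t)=\theta\sum_{\tau<t}(1-\theta)^{t-1-\tau}f_i(\tau),\qquad \theta=q^{-d}/\Delta,$$

where $d\ge0$ is an integer. We call $\theta$ the *rate*. The description of a network lists the operations and the integers $d$, and does not involve $\Delta$. Absolute values, minima, and maxima take $O(1)$ operations. Multiplication by an integer $a\ge2$ takes $O(\log a)$ operations.

Put $B=q^3\ge8$ and $N=\Delta B^{\ell+1}$.

**LEMMA 3.1.** *One can construct in polynomial time a network, with all $d\le3(\ell+1)$, such that for every $\Delta\ge100$ and $N/4\le t\le N$,*
$$f_s(t)\le-1\ \text{ if }\Phi\text{ is true},\qquad f_s(t)=1\ \text{ if }\Phi\text{ is false}.$$

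*Proof.* Consider $0\le t\le N$, put $u=t/\Delta$, and let $p$ be the least integer with $2^p>B^{\ell+1}$. The times with $\lfloor u\rfloor=\nu$ form *cell* $\nu$.

We first produce pulses. Apply to $u$ the folds $x\mapsto|x-2^i|$ for $i=p-1,\dots,0$. They preserve the distance to $\mathbb Z+\frac12$ and give a number $u'\in[0,1]$. Hence the network can compute
$$\omega=(1-|4u'-2|)_+=\big(1-4\operatorname{dist}(u,\mathbb Z+\tfrac12)\big)_+.$$
Its sum over a complete cell is $\alpha\Delta$, where $|\alpha-\frac14|\le4/\Delta$. In particular $\frac15\le\alpha\le\frac13$.

Next start with $x=u$ and, for $i=p-1,\dots,0$, compute $\chi_i=\min\{1,(4(x-2^i)+1)_+\}$ and replace $x$ by $x-2^i\chi_i$. The $\chi_i$ always lie in $[0,1]$. Whenever $\omega>0$, the fractional part of $u$ is below $\frac34$, and the $\chi_i$ are the binary digits of $\lfloor u\rfloor$. Evaluate any Boolean circuit on them, using $\min$, $\max$, and $x\mapsto1-x$, and take the minimum of the result with $\omega$. This gives a sequence equal to $\omega$ on the cells accepted by the circuit and to 0 elsewhere.

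A node of level $j$ has *base* $\pi=\sum_{i>j}d_iB^{i-1}$. Assign it the cell $\pi$ if $j=0$, and the cell $\pi+2B^{j-1}$ if $j\ge1$. The cell number lies in $[\pi,\pi+B^j)$, and the cell numbers of its children lie in $[\pi,\pi+2B^{j-1})$. The bases at level $j$ are distinct multiples of $B^j$. By the preceding paragraph, we can compute a sequence $P_j$ equal to $\omega$ on the cells of level $j$ and to 0 elsewhere.

We now construct $O_j$, equal to $\omega$ on the cells of the *true* nodes of level $j$ and to 0 elsewhere. The sequence $O_0$ comes directly from a Boolean circuit. Given $O_{j-1}$, let $W_j$ be its filter with rate $\theta=1/(\Delta B^{j-1})$, and set
$$O_j=\min\{P_j,\ (2-1000B^{j-1}W_j)_+\}.$$
Let $t$ lie in the cell of a node of level $j$ with base $\pi$. If the node has a true child, the pulse of that child occurred within the last $3/\theta$ steps. Since $(1-\theta)^{1/\theta}\ge\frac14$,
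$$B^{j-1}W_j(t)\ge\alpha/64\ge1/320,$$
and so $O_j(t)=0$. Otherwise only the children of nodes with bases $\pi-iB^j$, $i\ge1$, contribute. For their pulses $t-1-\tau\ge iB/\theta$, so
$$B^{j-1}W_j(t)\le2\alpha\sum_{i\ge1}e^{-8i}<1/1000,$$
and $O_j(t)=\omega(t)$. This is the required behavior.

Finally, let $W$ be the filter of $O_\ell$ with rate $1/N$. The cell of the root ends before time $N/4$. For $N/4\le t\le N$, the number $B^{\ell+1}W(t)$ is therefore at least $\alpha/4\ge1/20$ if $\Phi$ is true, and is 0 otherwise. Take $f_s=1-40B^{\ell+1}W$. $\square$

By appending pairs of negations, we may assume that $s\ge\ell+1$ and that $s$ is as large as needed below. Fix
$$U=q^{4s},\qquad\Delta=U^2,\qquad T=4N^2,\qquad\delta=N^{-5}.$$
Then $N$ is a power of $q$, and $U^2\le N\le U^3$.

### 3.2. A monotone simulation.

From now on a *circuit* is built from two kinds of gates: the mean of $q$ inputs, with repetitions allowed, and
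$$a\vee b=\log\frac{2^a+2^b}2.$$
Note that $\max(a,b)-1\le a\vee b\le\max(a,b)$. A circuit is topical, and its value lies between its smallest and largest inputs. For $\theta=q^{-d}$, the combination
$$[a,b]_\theta=(1-\theta)a+\theta b$$
is a circuit with $d$ gates, obtained by repeating $b\mapsto((q-1)a+b)/q$.

We construct a system
$$y(t+1)=C(y(t))+c,\tag{3.1}$$
in which each $C_i$ is a circuit and $c_i\in\{0,1,2q\}$. The coordinates of $y$ are called *registers*. Five of them have the updates
$$g\leftarrow g,\quad \sigma\leftarrow\sigma,\quad \kappa\leftarrow[\kappa,g]_{1/U}+1,\quad r\leftarrow[r,g]_{1/N^2}+1,\quad \beta\leftarrow[\beta,g]_{1/N}+2q.$$
The others are introduced in the next lemma. All registers start at 0, except that $\sigma(0)=\xi\in\{0,q^3\}$. Thus $g(t)=0$, $\sigma(t)=\xi$, and
$$\kappa(t)=U\big(1-(1-1/U)^t\big),\qquad\beta(t)=2qN\big(1-(1-1/N)^t\big).$$
Also $0\le r(t)\le t$ for all $t$, and $r(t)\ge t-1$ for $t\le N$.

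**LEMMA 3.2.** *Using $O(s)$ further registers and $O(s^2)$ gates, one can construct circuits $a,b$ whose values along (3.1) do not depend on $\xi$ and lie in $[0,U+t/U]$ at time $t$. For $N/4\le t\le N$ they satisfy*
$$b-a\ge\sqrt U\ \text{ if }\Phi\text{ is true},\qquad a-b\ge\sqrt U\ \text{ if }\Phi\text{ is false}.$$

*Proof.* Put $\mu(t)=1+U(1-1/U)^t$. We construct pairs of circuits $(a_i,b_i)$ with
$$|a_i-b_i-q^{-i}Uf_i(t)|\le2^i\mu(t),\qquad0\le t\le N.\tag{3.2}$$
Since $g=0$, the gate $[g,\cdot\,]_{1/q}$ divides a value by $q$. For $i=1$, divide the pair $(\kappa,g)$ by $q$. For $i=2$, divide $([g,r]_{1/U},g)$ by $q^2$, and note that $Uf_2=t/U$.

For $i\ge3$, first divide the pairs of the operands so that their scale factor is $q^{-(i-1)}U$ in the case of a sum, and $q^{-i}U$ otherwise. Their errors are then at most $2^{i-1}\mu$. Call the resulting pairs $(a',b')$ and, for a sum, $(a'',b'')$.

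- For a sum, take the means of $(a',a'',g,\dots,g)$ and $(b',b'',g,\dots,g)$.
- For a negation, take $(b',a')$.
- For a positive part, take $(a'\vee b',b')$. This adds at most 1 to the error.
- For a filter of rate $\theta$, introduce registers $a_i\leftarrow[a_i,a']_\theta$ and $b_i\leftarrow[b_i,b']_\theta$. Since $\sum_{\tau\ge0}U(1-1/U)^\tau=U^2$ and $\theta\le U^{-2}$, the error is at most $2^{i-1}(1+\theta U^2)\le2^i$.

This proves (3.2). All these values are obtained from $0$, $\kappa$, and $r/U$ by operations that stay between their inputs. They therefore lie in $[0,U+t/U]$ and do not depend on $\xi$.

Take $(a,b)=(a_s,b_s)$. For $t\ge N/4$ we have $\mu(t)\le2$. Since $q^{-s}U-2^{s+1}\ge\sqrt U$, Lemma 3.1 gives the conclusion. $\square$

Define an output circuit $h$ and a number $S(\xi)$ by
$$X=[a,\sigma]_{1/q},\qquad X'=[b,g]_{1/q},\qquad h=[X\vee X',\beta]_{1/q},\qquad S(\xi)=\log\sum_{t<T}2^{h(y(t))-t}.$$
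The register $\beta$ concentrates this sum on the times at which Lemma 3.2 applies.

**LEMMA 3.3.** *We have $S(\xi)\ge N/4$, and*
$$S(q^3)-S(0)=\begin{cases}O(1/N)&\text{if }\Phi\text{ is true},\\ q(q-1)+O(1/N)&\text{if }\Phi\text{ is false}.\end{cases}$$

*Proof.* Uniformly in $t$ we have $(1-1/N)^t=e^{-t/N}+O(1/N)$. Hence
$$h(y(t))-t=N\psi(t/N)+O(U+t/U),\qquad\psi(x)=2(1-e^{-x})-x.$$
The function $\psi$ is concave, with maximum $\psi(\ln2)>0.3$. It satisfies $\psi\le0.2$ on $[0,\frac14]$ and $\psi(x)\le0.27-(x-1)/4$ for $x\ge1$. Since $N\ge U^2$ and $U$ is large, every term with $t\notin[N/4,N]$ is at most $2^{0.28N}$, while some term with $t\in[N/4,N]$ is at least $2^{0.3N}$. Thus $S(\xi)\ge N/4$, and restricting the sum to $[N/4,N]$ changes $S(\xi)$ by $O(1/N)$.

On this interval $|X-X'|\ge\sqrt U/3$, and $X-X'$ has the sign of $a-b$. Since $N\le U^3$,
$$X\vee X'=\max(X,X')-1+O(1/N).$$
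If $\Phi$ is true, the maximum is $X'$, which does not depend on $\xi$. If $\Phi$ is false, it is $X$. In that case, changing $\xi$ from 0 to $q^3$ raises $X$ by $q^2$ and $h$ by $q(q-1)+O(1/N)$. $\square$

### 3.3. Feeding the result back.

We add a register $z$ that accumulates the output, and we let every other register follow it slowly:
$$\begin{aligned}\hat y(t+1)&=(1-\delta)C(\hat y(t))+\delta z(t)+c-1,\\ 2^{z(t+1)}&=2^{z(t)}+2^{h(\hat y(t))}+\zeta_t.\end{aligned}\tag{3.3}$$
The initial values are $\hat y(0)=y(0)$ and $z(0)=0$. The terms $\zeta_t$ will account for the entry that makes the tensor weakly primitive. Write $\hat g$ for the $g$-coordinate of $\hat y$.

**LEMMA 3.4.** *Suppose that $0\le\zeta_t\le\Gamma2^{\hat g(t+1)}$, where $\Gamma$ depends only on $m$. There is a vector $y^*$, independent of $\xi$ and of the $\zeta_t$, such that*
$$(\hat y(t),z(t))=(y^*,0)+S(\xi)+O(1/N),\qquad N^6\le t\le2^{N^5/8}.$$

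*Proof.* We first consider $t\le T$. Each step increases $\|(\hat y,z)\|$ by $O(1)$, so all coordinates are $O(T)$. We have
$$\hat y(t+1)+t+1=C(\hat y(t)+t)+c+\delta\big(z(t)-C(\hat y(t))\big).$$
Comparison with (3.1), using (2.2), gives
$$\|\hat y(t)+t-y(t)\|=O(\delta T^2)=O(1/N).$$
In particular $\hat g(t)=-t+O(1/N)$, so $\sum_{t<T}\zeta_t=O(1)$. Since $S(\xi)\ge N/4$, it follows that $z(T)=S(\xi)+O(1/N)$.

Next we show that $z$ stays almost constant. Let $Y$ be the vector of registers with $g=0$, $\sigma=q^3$, $\kappa=U$, $\beta=2qN$, and all other coordinates equal to $N^2$. The updates give
$$y(0)\le Y,\qquad0\le Y\le N^2,\qquad C(Y)\ge0,\qquad C(Y)+c\le Y.$$
Put $\gamma(t)=(1-(1-\delta)^t)/\delta$. We claim that $\hat y(t)-z(t)\le Y-\gamma(t)$ for all $t$. This holds at $t=0$. If it holds at $t$, then
$$\hat y(t+1)-z(t)\le(1-\delta)\big(C(Y)-\gamma(t)\big)+c-1\le Y-\gamma(t+1),$$
and $z(t+1)\ge z(t)$ completes the induction. These inequalities give $h(\hat y(t))-z(t)\le N^2-\gamma(t)$ and $\hat g(t+1)-z(t)\le-\gamma(t)$. Since $\gamma(t)\ge\min(t,N^5)/2$, for $t\ge T$ we obtain
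$$0\le z(t+1)-z(t)=O\big(2^{N^2-\gamma(t)}\big)=O\big(2^{-\min(t,N^5)/4}\big).$$
Summation shows that $z(t)=S(\xi)+O(1/N)$ for $T\le t\le2^{N^5/8}$.

Finally, let $y^*$ be the fixed point of the contraction $y\mapsto(1-\delta)C(y)+c-1$. Then $\|y^*\|=O(N^5)$. In the range just considered, $D(t)=\|\hat y(t)-y^*-S(\xi)\|$ satisfies
$$D(t+1)\le(1-\delta)D(t)+\delta\,O(1/N),\qquad D(T)=O(N^5).$$
For $t\ge N^6$ we have $(1-\delta)^{t-T}\le e^{-N/2}$, and so $D(t)=O(1/N)$. $\square$

### 3.4. Proof of Theorem 1.3.

Take the registers, including $z$, as layer 0. Arrange the circuits $[C_i,z]_\delta$, $h$, and $z$ in layers $1,\dots,L-1$, so that each gate reads only the preceding layer and all outputs lie in layer $L-1$. Values are passed along by means of $q$ equal inputs. We have $L=O(s^2)$, and the total number of gates is polynomial in $s$.

Define a tensor $\mathcal B$ with one index for each register and each gate. Its nonzero entries are as follows.

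- A mean $i$ of $j_1,\dots,j_q$ has $B_{ij_1\dots j_q}=1$.
- A gate $i=j\vee j'$ contributes $\frac12$ to each of $B_{ij\dots j}$ and $B_{ij'\dots j'}$.
- A register $i\ne z$ has $B_{ij\dots j}=2^{c_i-1}$, where $j$ is the output $[C_i,z]_\delta$.
- The register $z$ has $B_{zj\dots j}=1$ for each of the two outputs $j$ that carry $z$ and $h$.

Delete the indices that cannot be reached from $z$ in the graph. This does not affect the remaining iterates, and it retains $g$ and $\sigma$. Every index reaches layer 0, and every register reaches $z$ by a path of length $L$. Hence $\mathcal B$ is weakly irreducible. Obtain $\mathcal B'$ by adding the entry $B'_{zg\dots g}=1$. Its graph has closed walks of lengths $L$ and $L+1$, so $\mathcal B'$ is weakly primitive.

Start either tensor at the vector $v^{(0)}$ with $v_\sigma^{(0)}=q^3$ and all other coordinates 0. Let $V(k)$ be layer 0 of $v^{(k)}$, and put $V(k)=0$ for $-L<k<0$. Circuits map 0 to 0. Thus, for all $k\ge0$, layer $j$ of $v^{(k)}$ is a fixed topical function of $V(k-j)$.

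For $k\ge1$, the vector $V(k)$ results from $V(k-L)$ by one step of (3.3). Here $\zeta=0$ for $\mathcal B$, and $\zeta=2^{v_g^{(k-1)}}$ for $\mathcal B'$. The hypothesis of Lemma 3.4 holds because
$$|v_g^{(k)}-v_g^{(k-1)}|\le\|v^{(1)}-v^{(0)}\|=O(1).$$
Apply that lemma to the sequences $t\mapsto V(tL-j)$ for $0\le j<L$. For $LN^6\le k\le2^{N^5/8}$ it gives
$$V(k)=(y^*,0)+O(1/N)+\begin{cases}S(q^3)&\text{if }L\mid k,\\ S(0)&\text{otherwise}.\end{cases}\tag{3.4}$$
Set $K=L(N^6+1)$.

Suppose that $\Phi$ is true. By Lemma 3.3 and (3.4), $V(K+1-j)-V(K-j)=O(1/N)$ for $0\le j<L$. By (2.2), $\|v^{(K+1)}-v^{(K)}\|=O(1/N)$. Hence $\bar\lambda_K-\underline\lambda_K=O(1/N)$.

Suppose that $\Phi$ is false. Let $k$ be a multiple of $L$ such that $k\pm1$ lie in the range of (3.4). Since $q(q-1)\ge2$, we have, in every coordinate,
$$V(k)-V(k-1)\ge1,\qquad V(k+1)-V(k)\le-1.\tag{3.5}$$
Thus $\bar\lambda_{k-1}\ge2$ and $\underline\lambda_k\le\frac12$. The intervals are nested, so the ratio of the bounds is at least 4 at all steps before $k$. As $\sqrt K\le N^4$, we may choose $k>2^{\sqrt K}$. For $\mathcal B$, the vector $V(k+L)$ is a fixed topical function of $V(k)$. By (2.2), the inequalities (3.5) then hold at all later multiples of $L$, and the ratio is at least 4 at every step.

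It remains to normalize the data. Apply Lemma 2.1(1) with $d_\sigma=2^{q^2}$ and all other $d_i=1$. The nonzero entries are then powers of 2 in a range depending only on $m$, and each row has at most three of them. After multiplication by a constant they are integers in $[M,M^2]$, with $M$ depending only on $m$. Lemma 2.1(2) now gives $\mathcal A$ and $\mathcal A'$. The bounds have only been multiplied by a constant. Taking $s\ge\log(1/\varepsilon)+O(1)$ makes the gap in the true case at most $\varepsilon$. $\square$

## 4. Irreducible tensors.

In this section we prove Theorem 1.5. The notation of section 3 is no longer in use. We work with $p=x^{[q]}$. In these coordinates, a tensor with row sums 1 replaces each value by a convex combination of geometric means of $q$ values.

*Proof of Theorem 1.5.* Let $\Psi$ have $\ell\ge1$ variables and no empty clause. By repeating clauses, assume that it has $w=q^d$ of them, with $d\ge1$. Let $\pi_1,\dots,\pi_\ell$ be the first $\ell$ primes, with product $P$ and sum $J$. Put
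$$D=P+d+1,\qquad X=Q^{2w},\qquad K=D(2w+1)\log Q.$$
Here $Q\ge16JD$ is a power of 2 so large that $K/Q$ is at most a small constant times $\min(\varepsilon,1)$. A value of $\log Q$ polynomial in the input length suffices.

Define a map $H$ on the following indices. Variable $i$ has a cycle of $\pi_i$ positions, whose values advance by one place per step. At time $t$, call position $t\bmod\pi_i$ *marked*, and call the variable true if position 0 is marked. By the Chinese remainder theorem, every assignment occurs at some $t<P$. Each clause has an index that takes the arithmetic mean of the positions whose marking would satisfy it. The clause indices are the leaves of a complete $q$-ary tree of geometric means, with root $R$.

Add an index $z$ and iterate
$$p_i\leftarrow(1-1/D)H_i(p)+z/D,\qquad z\leftarrow(1-Q/X)z+(Q/X)R.\tag{4.1}$$
This map $G$ comes from a tensor with row sums 1. Start with the value $X$ at position 0 of each cycle and 1 elsewhere. The smallest value is nondecreasing and the largest is nonincreasing.

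Suppose that the assignment at some time $t<P$ satisfies $\Psi$. At time $t+d+1<D$ we have $R\ge(1-1/D)^DX/J\ge X/(4J)$. One step later, $z\ge Q/(4J)$. After one more step, every value is at least $Q/(4JD)\ge4$. Hence $p(k)\ge4$ for all $k\ge K$.

Suppose that $\Psi$ is unsatisfiable. As long as $z\le2$, all unmarked positions have values at most 2, so at each time some clause index has value at most 2. By induction on $j$, at each time some tree index at height $j$ has value at most $2X^{1-q^{-j}}$. Thus $R\le2X/Q^2$, and $z$ increases by at most $2/Q$ per step. It follows that $z\le1+2K/Q\le2$ up to time $K$. By (4.1), the other values at time $K$ exceed $1+2K/Q$ by at most $(1-1/D)^KX\le1/Q$. Hence $1\le p(k)\le1+3K/Q$ for all $k\ge K$.

Let $\mathcal A_0$ be the tensor of the map $(p,p')\mapsto(G(p'),G(p))$, started at $(p(0),\mathbf 1)$. Its Collatz ratios at step $k$ are the coordinates of $p(k+1)$ and the reciprocals of those of $p(k)$. In the unsatisfiable case, the gap at step $K$ is therefore $O(K/Q)$. In the satisfiable case, $\underline\lambda_k\le\frac14$ and $\bar\lambda_k\ge4$ for all $k$.

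For $K'\ge K$, set
$$\mathcal A=(1-\eta)\mathcal A_0+\eta\mathcal E,\qquad\eta=\frac1{QX(K'+1)},$$
where $\mathcal E$ is nonnegative with row sums 1. Then $\rho(\mathcal A)=1$. All values stay in $[1,X]$, so the perturbation multiplies the result of one step by factors in $[1-\eta,1+\eta X]$. By (2.2), it changes the logarithms of the first $K'+1$ iterates by at most $2/Q$. Conclusions (1) and (2) therefore hold up to step $K'$. Taking all entries of $\mathcal E$ equal gives the positive tensor.

For the irreducible tensor, take $K'=K$, and let each row of $\mathcal E$ be uniform on the entries whose last $q$ indices lie in the opposite half. Then $A_{ij\dots j}>0$ whenever $i$ and $j$ lie in opposite halves, so $\mathcal A$ is irreducible. One half of each iterate is exactly $\mathbf 1$, and the minimum of the other half is nondecreasing. In the satisfiable case this minimum is at least 2 from step $K$ on, which gives (2) for all $k$.

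Finally, $X^{1/q}$ is an integer. Lemma 2.1(1) thus changes the start to $\mathbf 1$ while preserving rationality, the zero pattern, and $\rho(\mathcal A)$. $\square$

## 5. Conclusions.

We have shown that, for each fixed order $m\ge3$, predicting the Collatz bounds at a given step to a fixed tolerance is PSPACE-complete as a promise problem. This holds already for sparse weakly primitive tensors with entries 0 and 1 and the all-ones start. For matrices the same task takes polynomial time.

The difficulty comes from the prescribed start. Convergence from every start has a simple sufficient condition in Theorem 1.2. That theorem also bears on the conjecture in [10] that the bounds of an irreducible tensor of order $m>2$ have a common limit if all real eigenvectors for $\rho(\mathcal A)$ are proportional. We record the following observation without claiming priority. If the tensor is not weakly primitive, its graph has at least two cyclic classes, and the last $q$ indices of each nonzero entry lie in a single class. For odd $m$, negating the positive eigenvector on one class gives a second real eigenvector, so the conjecture holds. For even $m$ it fails for the two-dimensional tensor whose only nonzero entries are $A_{12\dots2}=A_{21\dots1}=1$, since its bounds never change.

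Two questions remain open. First, we have proved PSPACE-hardness for weakly irreducible tensors but only coNP-hardness for irreducible ones, and we do not know the exact complexity for the latter. Second, our constructions rely on periodic or nearly periodic behavior, which the diagonal shift of Liu, Zhou, and Ibrahim [9] is designed to remove. We do not know whether the iteration count of the shifted method can be approximated efficiently.
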